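# The Value of Coupled Weights in Cone Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a processing system with several queues, in which the available combinations of service rates may depend on an environment. A cone schedule uses the service vector $S$ that maximizes $\langle S,BX\rangle$, where $X$ is the workload. Ross, Bambos and Michailidis proved that every symmetric positive-definite $B$ with nonpositive off-diagonal entries gives maximal throughput. The identity matrix already does so, and it has been unclear what the off-diagonal entries add.

We determine their greatest possible value for *paced* traffic, in which each job can be finished with a fraction $\epsilon$ of the time to spare before the next one arrives. For every non-diagonal $B$ of this kind on at least three queues, we construct systems in which its cone schedule has mean workload $O(1)$. In the same systems, every MaxWeight rule with strictly increasing per-queue weight functions, however tuned, has mean workload $\Omega(1/\epsilon)$. When rates are bounded and nominal job rates are bounded away from zero, no gap of larger order is possible. There are also two-queue systems in which every cone schedule loses this same factor.

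In a slotted model with rates at most 3, i.i.d. arrival vectors and load exponentially close to capacity, the gaps from the best diagonal matrix to the best matrix, and from the best matrix to the best schedule, can each be exponential in the number of queues $Q$. Finally, under slight overload of a single bottleneck, the best system-independent matrix is within a worst-case factor $\Theta(Q^{(p-2)/p^2})$ of the optimal $\ell_p$ growth rate for $p\ge2$. Diagonal matrices achieve only $\Theta(Q^{1/2-1/p})$.

## 1. Introduction

A processing system holds work in $Q$ queues. At each instant it must choose a vector $S$ of service rates from a set determined by its environment. The cone schedule with matrix $B$ chooses a vector maximizing $\langle S,BX\rangle$. If $B$ is diagonal, this is weighted MaxWeight. A negative off-diagonal entry *couples* two queues, so that work in one lowers the weight of the other.

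Ross, Bambos and Michailidis [1] proved that a large family of such matrices stabilizes every load that can be stabilized. They proposed choosing within the family to meet performance and load-balancing goals, and left the effect of this choice for further research.

Since throughput is already maximal, we ask how far the workload can be improved. Can a coupled matrix do much better than the best uncoupled weights, chosen with full knowledge of the system and the traffic? Can the best matrix still be far worse than a simple schedule? We answer both questions affirmatively, with gaps of the largest possible order for paced traffic.

### 1.1 Related Work

MaxWeight was introduced in [3], and its throughput optimality extends to broad classes of per-queue weight functions [4]. Cone schedules for packet switches appear in [2]. Meyn [5] and Leonardi [6] treat weights that are gradients of more general potentials, and [6] lists the delay analysis of off-diagonal weights as an open problem. Stolyar [7] proved that MaxWeight minimizes the pooled workload in heavy traffic under complete resource pooling.

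The closest lower bounds are due to Andrews and Zhang. They showed that an adversary with infinitely many channel rates can defeat every online scheduler at critical load [8]. They also showed that, with finitely many rates, it can make MaxWeight queues exponentially large [9]. Liu, Tan and Xu [10] give finite-horizon gaps between MaxWeight and other policies, and [11] shows how large jobs in one queue harm other queues under MaxWeight.

These results do not compare coupled with uncoupled weights. For that purpose, one instance must defeat a whole family of tuned rules while sparing a given cone schedule. We borrow the use of many nearby service trade-offs and of doubling chains from [8, 9]. Offering a rule a repeated sequence of slightly unfavourable exchanges is the "money pump" of decision theory [12].

For MaxWeight in overload, the limiting growth vector was identified in [13, 14]. We use the corresponding formula for a general matrix to quantify what coupling adds.

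### 1.2 Results Overview

On paced traffic with bounded rates, every cone schedule is within a factor $O(1/\epsilon)$ of every other schedule (Proposition 3.2). Our main results show that this order is attained by every non-diagonal matrix on $Q\ge3$ queues, against all separable rules at once. A separable rule is one that weights each queue by an increasing function of its own workload.

- **Random job sizes (Theorem 5.1).** A fixed system with a constant environment and four generating service vectors suffices. The gap diverges as $\epsilon\to0$ for every unbounded integer size distribution with finite variance. It has order $1/\epsilon$ for a two-point distribution that depends on $\epsilon$ and has second moment at most 2.
- **Unit job sizes (Theorem 5.2).** A periodic environment with $O(1/\epsilon)$ states gives a gap of order $1/\epsilon$ at all sufficiently large times.

Each theorem has a two-queue counterpart in which every cone schedule fails. Thus no choice of matrix, even one tuned to the instance, can improve the general $O(1/\epsilon)$ bound. In the separating examples a job brings work to several queues at once, so arrivals are correlated across queues.

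Section 2 gives the model and Section 3 the general upper bound. Section 4 isolates the geometric effect of coupling, and Section 5 proves the main theorems. Section 6 treats many queues and overload. Section 7 concludes.

## 2. The Processing Structure

We use the model of [1] with nonnegative service rates. There are $Q\ge2$ queues and finitely many environment states. In state $e$, a finite set $\mathcal S^e\subset[0,\infty)^Q$ of service vectors is available.

Each $\mathcal S^e$ is *complete*, meaning closed under setting components to zero. We specify it by listing generators. Its convex hull $K^e$ contains every nonnegative vector dominated by one of its points.

Write $|x|=\sum_q|x_q|$, let $\mathbf e_q$ be the $q$th unit vector, and let $[y]_+$ be the componentwise positive part. Vector inequalities are componentwise. If $A(t)$ is the total work that arrives in $[0,t]$, the workload is

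$$X(t)=X(0^-)+A(t)-\int_0^t\big(S(z)-I(z)\big)\,dz\ \ge 0 .$$

Here $S(t)\in K^{e(t)}$ is the offered service and $I(t)$ is its unused part. Thus $0\le I\le S$, and $I_q=0$ whenever $X_q>0$.

A *weight rule* is given by a continuous map $w$. It takes $S(t)$ to be a convex combination of the maximizers of $\langle S,w(X(t))\rangle$ over $\mathcal S^{e(t)}$. Convex combinations describe time sharing along cone boundaries. For the discrete arrivals defined below, trajectories exist by the viability theorem [15]. Our bounds hold for every trajectory.

**Definition 2.1 (Two Families of Rules).** A matrix $B$ is *admissible* if it is symmetric and positive-definite with nonpositive off-diagonal entries. Its *cone schedule* is the rule $w(X)=BX$. A rule is *separable* if $w_q(X)=f_q(X_q)$, where each $f_q$ is nonnegative and strictly increasing.

Separable rules include all diagonal cone schedules, as well as power, logarithmic and exponential weights with arbitrary offsets. In both families the weights depend only on the workload, but they may be designed with knowledge of the system and the traffic. We use the standard fact that the inverse of an admissible matrix is entrywise nonnegative [16].

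**Definition 2.2 (Paced Traces).** There are finitely many job types. Type $j$ has an environment state $e(j)$ and a *nominal vector* $v^j\in\mathcal S^{e(j)}$.

Job $k$ has a type $j_k$ and a size $\sigma_k\in\{1,2,\dots\}$. It arrives at time $t_k=\sum_{l<k}\sigma_l$ and brings the work $(1-\epsilon)\sigma_kv^{j_k}$, where $0<\epsilon\le1/2$. The environment is in state $e(j_k)$ during $[t_k,t_{k+1})$.

The system is *$M$-bounded* if all service rates are at most $M$ and all components of nominal vectors are at least $1/M$.

Starting from an empty system, using the nominal vector finishes each job before the next arrives. The long-run load, when it exists, is therefore in the stability region of [1].

Let $\overline X$ and $\underline X$ be the upper and lower limits of $T^{-1}\int_0^T|X(t)|\,dt$. For i.i.d. sizes with finite second moment, put $\bar\sigma=\mathbb E\sigma^2/\mathbb E\sigma$. Statements about random traces hold almost surely.

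## 3. The Workload Issue

Our continuous-time upper bounds for cone schedules come from the usual quadratic function, centred on a reference path.

**Lemma 3.1 (Comparison).** Let $X$ follow the cone schedule $B$, and put $\tilde S=S-I$. For any bounded measurable $S^*$, let

$$X^*(t)=A(t)-\int_0^tS^*(z)\,dz,\qquad V=\tfrac12\langle X-X^*,B(X-X^*)\rangle .$$

Then, for almost every $t$, we have $\tilde S\in K^{e(t)}$ and

$$\dot V=\langle S^*-\tilde S,BX\rangle-\langle S^*-\tilde S,BX^*\rangle, \tag{3.1}$$

$$\langle\tilde S,BX\rangle\ge\langle s,[BX]_+\rangle\quad\text{for all }s\in K^{e(t)}. \tag{3.2}$$

*Proof.* Since $0\le\tilde S\le S$, we have $\tilde S\in K^{e(t)}$. The difference $X-X^*$ is Lipschitz with derivative $S^*-\tilde S$, which gives (3.1).

By completeness, the maxima of $\langle s,BX\rangle$ and $\langle s,[BX]_+\rangle$ over $K^{e(t)}$ agree. Also $\langle I,BX\rangle\le0$, because $(BX)_q\le0$ whenever $X_q=0$. This gives (3.2). ∎

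We have $\langle X,[BX]_+\rangle\ge\langle X,BX\rangle$, and $B$ is positive-definite. Hence every nominal vector $v$ of an $M$-bounded system satisfies

$$\langle v,[BX]_+\rangle\ge c|X|,\qquad c=c(B,M)>0. \tag{3.3}$$

**Proposition 3.2 (The Largest Possible Gap).** Consider a paced trace in an $M$-bounded system. There are constants $c,C>0$, depending only on $B$ and $M$, with the following properties.

1. For i.i.d. sizes with finite second moment, the cone schedule $B$ has $\overline X\le C\bar\sigma/\epsilon$, and every schedule has $\underline X\ge c\bar\sigma$.
2. For unit sizes, the cone schedule has $\limsup_{t\to\infty}|X(t)|\le C/\epsilon$.

*Proof.* Take $S^*=(1-\epsilon)v^{j_k}$ on $[t_k,t_{k+1})$, so that $|X^*|\le QM\sigma_k$ there. Equations (3.1)–(3.3) give

$$\dot V\le-c\epsilon|X|+C\sigma_k .$$

Integration and the strong law give the upper bound in part 1. For unit sizes, the same inequality shows that $V$ decreases at rate at least 1 whenever $\sqrt V$ exceeds a suitable multiple of $1/\epsilon$. This gives part 2.

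Finally, job $k$ brings at least $\sigma_k/(2M)$ work to queue 1, which is served at rate at most $M$. It therefore contributes at least $\sigma_k^2/(8M^3)$ to the integral of $|X|$ over $[t_k,t_{k+1})$. ∎

The identity matrix is both admissible and separable. So neither family of rules can beat the other by more than a factor of order $1/\epsilon$ in this setting.

## 4. Coupled Schedules and their Geometry

Say that $B$ *recognizes* type $j$ if $Bv^j>0$ and $v^j$ is the unique maximizer of $\langle S,Bv^j\rangle$ over $\mathcal S^{e(j)}$. Geometrically, each job then lies inside the cone of its own nominal vector.

**Proposition 4.1 (Recognition).** Suppose that $B$ recognizes every type of a paced trace. From any initial workload, its cone schedule satisfies, after a finite time,

$$X(t)=\big[(1-\epsilon)\sigma_k-(t-t_k)\big]_+\,v^{j_k}\qquad\text{for }t_k\le t<t_{k+1}. \tag{4.1}$$

*Proof.* Let $S^*=v^{j_k}$ for the first fraction $1-\epsilon$ of each interval $[t_k,t_{k+1})$, and let $S^*=0$ for the rest. Then $X^*$ is the right side of (4.1).

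In the first part of the interval, $\langle S^*-\tilde S,BX\rangle\le0$ by (3.2), and $\langle S^*-\tilde S,BX^*\rangle\ge0$ by recognition. Hence $\dot V\le0$.

In the second part, $X^*=0$, and (3.1)–(3.3) give $\dot V\le-c'\sqrt V$ for a constant $c'>0$. The second parts have infinite total length, so $V$ reaches zero and stays there. ∎

Under a separable rule, lengthening queue 1 and shortening queue 2 always favours queue 1. Any off-diagonal entry allows a third queue to reverse this preference.

**Lemma 4.2 (Preference Reversal).** Let $Q\ge3$, and let $B$ be admissible and not diagonal. After relabelling the queues, there are a number $r>0$ and positive vectors $n,v^+,v^-$ with $Bv^\pm>0$ such that, for $\tau=\mathbf e_1-r\mathbf e_2$:

1. $v_1^+>v_1^-$ and $v_2^+<v_2^-$;
2. $\langle\tau,Bv^+\rangle<0<\langle\tau,Bv^-\rangle$;
3. $\langle v^+-v^-,Bv^+\rangle>0>\langle v^+-v^-,Bv^-\rangle$;
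4. $\langle n,\tau\rangle=0$ and $\langle n,v^+\rangle=\langle n,v^-\rangle$.

*Proof.* Relabel so that $B_{13}<0$. Choose $r>0$ small enough that $\langle\tau,B\mathbf e_3\rangle=B_{13}-rB_{23}<0$. Then choose $\delta>0$ small enough that

$$\xi=\mathbf e_3+\delta\big(\mathbf e_1-(r+1)\mathbf e_2\big)$$

also satisfies $\langle\tau,B\xi\rangle<0$.

Put $n=(r,1,\delta,1,\dots,1)$, so that $n$ is orthogonal to $\tau$ and to $\xi$. Let $v^\pm=B^{-1}n\pm\zeta\xi$. Since $B^{-1}n>0$, both $v^\pm$ and $Bv^\pm$ are positive for small $\zeta>0$.

Properties 1 and 4 are immediate. Properties 2 and 3 follow from $Bv^\pm=n\pm\zeta B\xi$. ∎

**Example.** A server can divide nine units of capacity among three queues in four ways:

$$v^+=(4,2,3),\qquad v^-=(3,5,1),\qquad(5,1,3),\qquad(2,6,1).$$

Take

$$B=\begin{pmatrix}6&0&-7\\0&2&0\\-7&0&22\end{pmatrix}.$$

Against $Bv^+=(3,4,38)$, the four vectors score $134,67,133,68$. Against $Bv^-=(11,10,1)$, they score $67,84,68,83$. So $B$ recognizes both types.

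A separable rule that selects $v^+$ at workload $v^+$ needs $f_1(4)\le f_2(2)$. To select $v^-$ at workload $v^-$, it needs $f_1(3)\ge f_2(5)$. These requirements are incompatible.

## 5. Separation of Cone Schedules from Separable Rules

In the first theorem there are two equally likely job types, chosen independently for each job. Sizes are i.i.d., independent of the types, and have finite second moment. The lower bound takes the following form, for every $L\ge1$:

$$\epsilon\le c\min\{1,\ L\,\mathbb P(\sigma\ge L)\}\quad\Longrightarrow\quad\underline X\ge\frac{cL}{\mathbb E\sigma}. \tag{5.1}$$

**Theorem 5.1 (Random Job Sizes).**

(a) Let $Q\ge3$, and let $B$ be admissible and not diagonal. There are a system with one environment state and four generators, two nominal vectors, and constants $c,C>0$, all depending only on $B$, with the following properties. For every $\epsilon$, the cone schedule $B$ has $\overline X\le C\bar\sigma$. Every separable rule satisfies (5.1).

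(b) Consider the two-queue system generated by $v^+=(6,3)$, $v^-=(3,6)$, $(8,0)$ and $(0,8)$. Every cone schedule satisfies (5.1) with an absolute constant $c$. The separable rule $f_q(x)=\sqrt x$, started empty, has $\overline X\le9\bar\sigma/2$.

The constant in (5.1) is uniform over rules, so tuning a rule to $\epsilon$ does not help. The bound diverges as $\epsilon\to0$ for every fixed unbounded size distribution. Three cases show its range.

- Geometric sizes give a lower bound of order $\log(1/\epsilon)$.
- The finite-variance tail $\mathbb P(\sigma\ge L)\asymp L^{-2}(\log L)^{-2}$ gives order $\epsilon^{-1}(\log(1/\epsilon))^{-2}$.
- Let $\sigma=L=\lfloor c/\epsilon\rfloor$ with probability $L^{-2}$, and $\sigma=1$ otherwise. Then $\mathbb E\sigma^2\le2$ and the gap has order $1/\epsilon$, matching Proposition 3.2.

When the environment fluctuates, large jobs are not needed.

**Theorem 5.2 (Unit Job Sizes).**

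(a) Let $Q\ge3$, and let $B$ be admissible and not diagonal. There are constants $c,M,\epsilon_0>0$ such that, for each $\epsilon\le\epsilon_0$, there is an $M$-bounded system with $O(1/\epsilon)$ environment states and a periodic paced trace of unit jobs with the following properties. From any initial workload, the cone schedule $B$ eventually has $|X(t)|\le QM$. Every separable rule has

$$|X(t)|\ge c/\epsilon\qquad\text{for all }t\text{ after the first period}.$$

(b) For $Q=2$, there is such a system and trace, with absolute constants, on which this lower bound holds for every separable rule and every cone schedule. Using the nominal vectors from an empty start keeps $|X(t)|\le2M$.

Both proofs use the fact that a rule which loses little capacity during a job must select the nominal vector early in that job.

**Lemma 5.3 (Small Loss).** Consider a job of size $\sigma$ and nominal vector $v$ in an $M$-bounded system, under any weight rule. Let $x$ and $x'$ be the workloads just before this arrival and just before the next. Suppose that $y>0$ and $\lambda>0$ satisfy $\langle y,v-S\rangle\ge\lambda$ for every available $S\ne v$. Then the *loss*

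$$\Lambda=\langle y,x'-x\rangle+\epsilon\sigma\langle y,v\rangle$$

is nonnegative. If $\Lambda<\alpha\lambda\sigma$ with $0<\alpha\le1$, then:

1. $\|x'-x\|_\infty\le(\alpha+\epsilon)M\sigma$;
2. $v$ is a maximizer at some workload $Y$ with $\|Y-x-\sigma v\|_\infty\le(\alpha+\epsilon)M\sigma$.

*Proof.* Over the job's interval, $\Lambda=\int\langle y,v-S+I\rangle\,dt$, and the integrand is nonnegative.

Setting one component of $v$ to zero shows that $\lambda\le M\min_qy_q$. Each available $S$ satisfies $\|v-S\|_\infty\le(M/\lambda)\langle y,v-S\rangle$, and hence so does each convex combination. Therefore

$$\|v-S+I\|_\infty\le(M/\lambda)\langle y,v-S+I\rangle .$$

Integration gives part 1.

The integrand is at least $\lambda$ whenever $v$ is not a maximizer. So $v$ is a maximizer at some time within $\alpha\sigma$ of the arrival. The workload at that time satisfies part 2. ∎

### 5.1 Proof of Theorem 5.1

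#### 5.1.1 The Two Systems

For part (a), take the vectors of Lemma 4.2 and the generators

$$v^+,\qquad v^-,\qquad v^++\kappa\tau,\qquad v^--\kappa\tau .$$

For small $\kappa>0$ they are positive, and properties 2 and 3 of that lemma show that $B$ recognizes both types. Proposition 4.1 and the strong law give the upper bound.

For part (b), square-root weights are proportional to $(\sqrt2,1)$ along the ray through $(6,3)$. There $(6,3)$ is the unique maximizer, since $6\sqrt2+3>\max\{8\sqrt2,\ 3\sqrt2+6\}$. The other type is symmetric. From an empty start the workload therefore follows (4.1), which gives the upper bound.

Both systems have the following three properties.

**I.** There is a vector $n>0$ such that $v^+$ and $v^-$ both maximize $\langle n,S\rangle$. Call the maximum $N$.

**II.** Each $v^\pm$ is the unique maximizer of $\langle y^\pm,S\rangle$ for some $y^\pm>0$.

**III.** There is $\beta>0$ with this property. For each rule in the family under consideration and each size $\sigma$, some type $j$ is *bad*: $v^j$ is not a maximizer at any $Y$ with $\|Y-\sigma v^j\|_\infty\le\beta\sigma$.

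In part (a), I is property 4 of Lemma 4.2, and II holds with $y^\pm=Bv^\pm$. In part (b), take $n=(1,1)$, $y^+=(4,3)$ and $y^-=(3,4)$.

To verify III, suppose that $v^\pm$ are maximizers at workloads $Y^\pm$ within $\beta\sigma$ of $\sigma v^\pm$.

In part (a), a small $\beta$ ensures that $Y_1^+>Y_1^-$ and $Y_2^+<Y_2^-$. Comparison with $v^\pm\pm\kappa\tau$ gives the contradiction

$$f_1(Y_1^+)\le rf_2(Y_2^+)<rf_2(Y_2^-)\le f_1(Y_1^-)<f_1(Y_1^+).$$

In part (b), write the matrix as $\begin{pmatrix}a&-b\\-b&d\end{pmatrix}$ with $a,d>0$ and $b\ge0$. A small $\beta$ ensures that $s=Y_1^+/Y_2^+>3/2$. Comparing $(6,3)$ with $(8,0)$ gives $2(as-b)\le3(d-bs)$, and hence $a<d$. The symmetric comparison at $Y^-$ gives $d<a$, again a contradiction.

#### 5.1.2 Accumulating the Loss

By I, for every arrival time $t_k$ and every $t\ge t_k$,

$$\langle n,X(t)\rangle\ge\langle n,X(t_k^-)\rangle-\epsilon N(t-t_k). \tag{5.2}$$

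Indeed, jobs arriving in $[t_k,t]$ bring at least $(1-\epsilon)N(t-t_k)$ of this weighted work, and at most $N(t-t_k)$ is served. The same bound holds for the left limit at an arrival time.

We claim that there is $\gamma>0$, depending only on the system, such that for $\epsilon\le\gamma$ every bad job of size $\sigma$ leaves

$$\langle n,x'\rangle\ge\gamma\sigma. \tag{5.3}$$

Suppose not. Then (5.2) shows that both $|x|$ and $|x'|$ are $O(\gamma\sigma)$. The loss in Lemma 5.3, measured with the vector from II, is also $O(\gamma\sigma)$. So the nominal vector $v$ is a maximizer at a workload within $O(\gamma\sigma)$ of $\sigma v$. For small $\gamma$ this contradicts III.

Now fix a rule and one bad type for each size. Put $\pi=\mathbb P(\sigma\ge L)$, and *mark* a job if it has size at least $L$ and the chosen bad type. Jobs are marked independently with probability $\pi/2$. The ends of the intervals of marked jobs form a renewal process with mean gap $2\mathbb E\sigma/\pi$.

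Suppose that $\epsilon\le\min\{\gamma,\ \gamma L\pi/(2N)\}$. By (5.2) and (5.3), we have $\langle n,X\rangle\ge\gamma L/2$ for at least $1/\pi$ time units after each renewal.

Every job occupies at least one time unit. By a union bound, a gap is therefore shorter than $1/\pi$ with probability at most $1/2$. The renewal-reward theorem shows that $\langle n,X\rangle\ge\gamma L/2$ for a fraction of time at least

$$\frac{1/(2\pi)}{2\mathbb E\sigma/\pi}=\frac1{4\mathbb E\sigma}.$$

This proves (5.1). ∎

### 5.2 Proof of Theorem 5.2

#### 5.2.1 A Sweep of Exchange Rates

In part (a), take $v^\pm$ from Lemma 4.2 and put

$$r_0=\frac{(Bv^+)_1}{(Bv^+)_2},\qquad r_*=\frac{(Bv^-)_1}{(Bv^-)_2}.$$

Property 2 of the lemma gives $0<r_0<r_*$. In part (b), take $v^+=(2,1)$, $v^-=(1,2)$, $r_0=1$ and $r_*=2$.

For an integer $m\ge2$, set

$$\theta=\frac{r_*-r_0}{4m},\qquad r_i=r_0+3i\theta\quad(1\le i\le m).$$

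There are $2m$ environment states $(i,\pm)$, each with one job type. State $(i,\pm)$ has nominal vector $v^\pm$ and is generated by

$$v^\pm\qquad\text{and}\qquad v^\pm\pm\kappa\big(\mathbf e_1-(r_i\pm\theta)\mathbf e_2\big).$$

Put $n^i=(r_i,1,\dots,1)$. Choose $\kappa>0$ small, independently of $m$, so that all generators are positive and every non-nominal vector $S$ in state $(i,\pm)$ satisfies

$$\langle n^i,v^\pm-S\rangle\ge\kappa\theta .$$

The second generator satisfies this with equality. The system is $M$-bounded for an $M$ independent of $m$.

A *round at level $i$* is a job of type $(i,+)$ followed by one of type $(i,-)$. One period consists of $m$ rounds at level 1, then $m$ rounds at level 2, and so on up to level $m$.

In part (a), $B$ recognizes every type, because $r_i+\theta>r_0$ and $r_i-\theta<r_*$. Proposition 4.1 gives the upper bound. The upper bound in part (b) is immediate.

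For the lower bounds we use only the following properties, which are shared by separable rules and two-queue cone schedules.

- The weights $w_1,w_2$ depend only on $(X_1,X_2)$.
- Each is nondecreasing in its own queue and nonincreasing in the other.
- At least one is positive when $X_1,X_2>0$.

#### 5.2.2 Quiet Rounds Force Movement

Let $h>0$ be the minimum of $v_1^+-v_1^-$, $v_2^--v_2^+$ and the components of $v^\pm$. Put $\alpha=h/(12M)$ and assume $\epsilon\le\alpha$. Call a round at level $i$ *quiet* if both of its jobs have loss less than $\alpha\kappa\theta$, measured with $n^i$.

Suppose that a quiet round at level $i$ starts from workload $x$. Lemma 5.3 gives workloads $Y^\pm$ with

$$\|Y^+-x-v^+\|_\infty\le h/6,\qquad\|Y^--x-v^-\|_\infty\le h/3,$$

at which the nominal vectors are maximizers. Comparison with the second generators gives

$$w_1(Y^+)\le(r_i+\theta)\,w_2(Y^+),\qquad w_1(Y^-)\ge(r_i-\theta)\,w_2(Y^-).$$

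Let another quiet round, at a level $j>i$, start from $\bar x$ and have corresponding workloads $\bar Y^\pm$. We claim that

$$\bar x_1>x_1+h/2\qquad\text{or}\qquad\bar x_2<x_2-h/2. \tag{5.4}$$

Otherwise $\bar Y_1^-\le Y_1^+$ and $\bar Y_2^-\ge Y_2^+$. Monotonicity then gives

$$(r_j-\theta)w_2(\bar Y^-)\le w_1(\bar Y^-)\le w_1(Y^+)\le(r_i+\theta)w_2(Y^+)\le(r_i+\theta)w_2(\bar Y^-).$$

Since $r_j-\theta>r_i+\theta$, this forces $w_2(\bar Y^-)\le0$, and then $w_1(\bar Y^-)\le0$. That is impossible, because $\bar Y^->0$.

#### 5.2.3 Counting the Levels

While the level is $i$, define

$$W=\langle n^i,X\rangle,\qquad U=W-X_2=r_iX_1+\sum_{q\ge3}X_q .$$

Put $H=M(r_*+Q)$ and $D=2\epsilon Hm^2$. From one arrival to the next, $W$ increases by at least the job's loss minus $\epsilon H$. Raising the level cannot decrease $W$. Also, $\sum_{q\ge3}X_q$ falls by at most $\epsilon H$ per job, since those queues are never offered more than their nominal rates.

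Consider one period, with an arbitrary starting workload. There are two cases.

*At least $m/2$ levels have no quiet round.* Then the total loss is at least $(m^2/2)\alpha\kappa\theta$. At the end of the period,

$$W\ge\alpha\kappa(r_*-r_0)\,m/8-D .$$

*More than $m/2$ levels have a quiet round.* Choose one quiet round at each such level. Between the starts of consecutive chosen rounds, (5.4) shows that $U$ increases by at least $\min\{r_0,1\}h/2$, less $\epsilon H$ for each intervening job. For the first alternative in (5.4), use $U=r_iX_1+\sum_{q\ge3}X_q$. For the second, use $U=W-X_2$.

There are at least $m/4$ such increments, and $0\le U\le W$. At the end of the period,

$$W\ge\min\{r_0,1\}\,hm/8-D .$$

In either case, every period ends with $W\ge c_1m-D$, where $c_1>0$ does not depend on $m$ or on the rule.

Resetting the level multiplies $W$ by at least $r_0/r_*$. During the following period, $W$ never falls more than $D$ below its starting value, by the argument for (5.2). Thus, at all times after the first period,

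$$W\ge\frac{r_0}{r_*}(c_1m-D)-D .$$

Take $m=\lfloor c_2/\epsilon\rfloor$ with $c_2$ small enough that $D\le c_1r_0m/(4r_*)$. Then $W\ge c_1r_0m/(2r_*)$. Since $|X|\ge W/\max\{r_*,1\}$, the theorem follows. ∎

## 6. Performance Issues

### 6.1 Many Queues and Small Integer Rates

We next show that neither large jobs nor finely spaced rates are needed when there are many queues.

In this subsection time is slotted and the environment is constant. In each slot, an i.i.d. arrival vector is added to the integer *residual* workload $x$, giving $X$. The schedule chooses a maximizer $S$ and leaves the residual $[X-S]_+$. Ties are resolved by any fixed, possibly randomized, rule depending on $X$.

**Theorem 6.1 (Exponential Gaps).** Let $k\ge3$ and $0<\epsilon\le2^{-k-5}$. There is a slotted system on $k+2$ queues, with service rates in $\{0,1,2,3\}$ and load $1-\epsilon$ times a boundary point of the stability region, such that in every stationary regime:

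1. a cone schedule with a single pair of nonzero off-diagonal entries has zero residual workload;
2. every diagonal cone schedule has $\mathbb E|x|\ge2^{k-3}-\frac12$;
3. if the last queue is deleted, every cone schedule has $\mathbb E|x|\ge2^{k-3}-\frac12$, although each arrival vector could be served in its own slot.

Stationary laws exist by the usual quadratic drift argument, since the load is interior.

*Proof.* Put $u=\sum_{q\le k+1}\mathbf e_q$ and

$$v^+=u+\mathbf e_{k+1}+\mathbf e_{k+2},\qquad v^-=u+\mathbf e_k .$$

The arrival vector is $v^+$ or $v^-$ with probability $(1-\epsilon)/2$ each, and zero otherwise. The generators are $v^\pm$ and $v^\pm+\tau$, where $\tau$ ranges over

$$\mathcal T=\{\pm(\mathbf e_{k+1}-\mathbf e_k)-\mathbf e_1\}\ \cup\ \{2\mathbf e_q-\mathbf e_{q+1}:q<k\}.$$

*The coupled schedule.* Put $P=2^{k+2}$. Let $B_{qq}=3(2^q-1)$ for $q<k$, let $B_{kk}=P+1$, and let the block on the last two queues be

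$$P\begin{pmatrix}2&-3\\-3&7\end{pmatrix}.$$

All other entries vanish, so $B$ is admissible.

The last three components of $Bv^+$ are $(P+1,P,P)$, and those of $Bv^-$ are $(2P+2,2P,-3P)$. All earlier components are positive. Every $\tau\in\mathcal T$ has negative inner product with both $Bv^+$ and $Bv^-$.

At $X=v^+$, the vector $v^+$ beats $v^-$ by $P-1$. At $X=v^-$, the vector $v^-$ beats $v^+-\mathbf e_{k+2}$ by 2. So $v^\pm$ is the unique maximizer at $X=v^\pm$, and the residual state $0$ is absorbing.

Whenever $X\ne0$, some weight is positive, so the schedule serves a nonempty queue. A long enough run of slots without arrivals therefore reaches $0$ from any state. This proves part 1.

*The lower bounds.* Put $n_q=2^q-1$ for $q\le k$, $n_{k+1}=n_k$ and $n_{k+2}=0$. Then

$$\langle n,\tau\rangle=-1\quad(\tau\in\mathcal T),\qquad N:=\langle n,v^+\rangle=\langle n,v^-\rangle<2^{k+2}.$$

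The loss in a slot, $\ell=N-\langle n,\min(S,X)\rangle$, is a nonnegative integer. The increment of $\langle n,x\rangle$ is bounded, so it has mean zero in stationarity. Hence $\mathbb E\ell=\epsilon N<1/8$.

Let $C$ be a matrix as in part 2 or part 3, and let $w=CX$. If $\ell=0$, then $S$ agrees with $v^+$ or $v^-$ on the first $k+1$ queues. So $S+\tau$ is available for every $\tau\in\mathcal T$, and optimality gives

$$|w_{k+1}-w_k|\le w_1\le2^{1-k}w_k\le2^{1-k}C_{kk}X_k .$$

Suppose that both arrival types can give zero loss from the residual $x$. Adding the resulting inequalities at $x+v^+$ and $x+v^-$ gives

$$C_{kk}<\langle\mathbf e_{k+1}-\mathbf e_k,\ C(v^+-v^-)\rangle\le2^{1-k}C_{kk}(2x_k+3).$$

The first inequality holds because, in both parts, the middle term equals $C_{kk}+C_{k+1,k+1}-2C_{k,k+1}$. It follows that $x_k\ge2^{k-2}-1$.

Thus, whenever $x_k<2^{k-2}-1$, the next slot has $\ell\ge1$ with probability at least $1/4$. Since $\mathbb E\ell<1/8$, such states have stationary probability at most $1/2$. Parts 2 and 3 follow. ∎

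### 6.2 Load Balancing in Overload

We return to continuous time and allow arbitrary traces with a long-run load $\rho$ and environment proportions $\pi^e>0$. The stability region is $\mathcal R=\sum_e\pi^eK^e$. The following is the general-matrix form of the overload limit in [13, 14].

**Lemma 6.2.** Under the cone schedule $B$, $X(t)/t$ converges to the minimizer $\eta$ of $\langle z,Bz\rangle$ over $z\in\rho-\mathcal R$.

*Proof.* By first-order optimality, $\eta=\rho-\sum_e\pi^es^e$, where $s^e$ maximizes $\langle s,B\eta\rangle$ over $K^e$. Take $S^*(t)=s^{e(t)}$ in Lemma 3.1. Then $X^*(t)=\eta t+o(t)$, so (3.1) and (3.2) give $\dot V\le o(t)$. Hence $V=o(t^2)$. ∎

A *slight single-bottleneck overload* is defined as follows. Take a point $\rho_0$ in the relative interior of a facet of $\mathcal R$ with normal $n>0$. Take a load $\rho$ with excess $\Delta=\langle n,\rho-\rho_0\rangle>0$, close enough to $\rho_0$ that

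$$\{z\ge0:\langle n,z\rangle=\Delta\}\subset\rho-\mathcal R .$$

With $G=B^{-1}$, Lemma 6.2 gives $\eta=\Delta\,Gn/\langle n,Gn\rangle$. The smallest $\ell_p$ growth rate achievable by any schedule is $\Delta/\|n\|_{p'}$, where $1/p+1/p'=1$. Every normal $n>0$ occurs, already for a single server with rates $1/n_q$. So the worst-case ratio of $B$, over all systems and all such overloads, is

$$R_p(B)=\sup_{n>0}\frac{\|Gn\|_p\,\|n\|_{p'}}{\langle n,Gn\rangle}.$$

**Theorem 6.3 (The Value of Coupling in Overload).** For $1\le p\le\infty$, put

$$g(p)=\begin{cases}1/p-1/2,&p\le2,\\(p-2)/p^2,&p\ge2,\end{cases}$$

with $g(\infty)=0$. Then

$$\tfrac17\,Q^{g(p)}\le\inf_{B\text{ admissible}}R_p(B)\le2\,Q^{g(p)} .$$

The infimum over diagonal admissible matrices lies between $\frac14Q^{|1/p-1/2|}$ and $Q^{|1/p-1/2|}$.

For the longest queue ($p=\infty$), coupling thus removes a factor of order $\sqrt Q$. Among exponents $p\ge2$, the hardest objective is $p=4$, where a factor of order $Q^{1/8}$ remains.

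*Proof.* Write $\|z\|_G=\langle z,Gz\rangle^{1/2}$.

*Upper bounds.* The identity has $R_p\le Q^{|1/p-1/2|}$, by comparison of $\ell_p$ norms.

For $p\ge2$, let $s=Q^{2/p}$, and let $J$ be the all-ones matrix. Take $B=\mathrm{Id}-J/(s+Q)$, which is admissible and has inverse $G=\mathrm{Id}+J/s$. If $\|n\|_G=1$, then $\|n\|_2\le1$ and $\|n\|_1\le\sqrt s$. Therefore

$$\|Gn\|_p\le1+Q^{1/p}/\sqrt s=2,\qquad\|n\|_{p'}\le\|n\|_1^{1-2/p}\|n\|_2^{2/p}\le Q^{g(p)} .$$

*Lower bounds.* For a nonempty set $F$ of queues, let $\psi(F)=\|\mathbf 1_F\|_G/\|\mathbf 1_F\|_{p'}$. Given two such sets $F$ and $F'$, take

$$n=\frac{\mathbf 1_F}{\|\mathbf 1_F\|_G}+\frac{\mathbf 1_{F'}}{\|\mathbf 1_{F'}\|_G}.$$

Then $\|n\|_G\le2$ and $\|n\|_{p'}\ge1/\psi(F')$. Since $G$ is entrywise nonnegative, Hölder's inequality against $\mathbf 1_F$ gives $\|Gn\|_p\ge\psi(F)$. By continuity, vectors with zero components are allowed in the supremum. So

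$$R_p(B)\ge\frac{\psi(F)}{4\psi(F')} .$$

Let $b$ be the mean off-diagonal entry of $G$, and let $a+b$ be its mean diagonal entry. Both $a$ and $b$ are nonnegative, the first because $G$ is positive-definite. The average of $\psi^2$ over sets of size $k$ is

$$\mu(k)=a\,k^{2/p-1}+b\,k^{2/p}.$$

Hence $16R_p(B)^2\ge\mu(k)/\mu(k')$ for all $k$ and $k'$. There are three cases.

- If $p\le2$, then $\mu(Q)\ge Q^{2/p-1}\mu(1)$.
- If $p\ge2$ and $B$ is diagonal, then $b=0$ and $\mu(1)=Q^{1-2/p}\mu(Q)$.
- If $p\ge2$ and $B$ is general, put $\mu^*=\max\{\mu(1),\mu(Q)\}$ and $k=\lceil Q^{2/p}\rceil$. Then $a\le\mu^*$ and $b\le\mu^*Q^{-2/p}$, so $\mu(k)\le3\mu^*Q^{-2g(p)}$.

These give the stated lower bounds, since $4\sqrt3<7$. ∎

## 7. Conclusions and Further Research

The off-diagonal entries of a cone schedule give it behaviour that per-queue weights cannot reproduce. On three or more queues, every non-diagonal admissible matrix beats all separable rules, on some paced traffic, by the largest possible order. On other paced traffic every admissible matrix loses that same order. The family of [1] therefore cannot be replaced by separable rules, and it does not always contain a nearly optimal schedule.

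The separations in Theorems 5.1, 5.2 and 6.1 rely on arrivals that are correlated across queues and that load the bottleneck very regularly. We do not know whether coupling can gain an unbounded factor over the best diagonal matrix when the queues receive independent Poisson arrivals. We also leave open the size of the gap between coupled matrices and separable rules on exactly two queues.
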